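\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\emph{Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Polynomial Convergence of the Greedy Oblique Regression Tree for Piecewise Continuous Images, with Sharp Exponents in the Splitting Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oblique regression tree (ORT) cuts each node by its best hyperplane and stops when the impurity gain is at most a threshold $r_n$. Known convergence rates for greedy oblique trees are logarithmic, or rely on assumptions about the fitted tree or about the gain available in every cell. We show that in the plane, on a lattice, no such assumption is needed. For piecewise Lipschitz functions with polygonal or strictly curved edges, and thresholds in an explicit polynomial range, the unmodified ORT has error $O(r_n^{1/6})$ almost surely at every point outside an explicit null set. The error is $O(r_n^{1/4})$ where the gradient is continuous and non-zero. For polygonal edges the mean squared error is $O(r_n^{2/5})$. None of these exponents can be improved. The proofs rest on a geometric inequality: on a planar convex cell, the best cut for a ridge function is normal to its direction of variation.
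\end{abstract}

\section{Introduction}

A regression tree partitions the design space recursively and averages the responses in each leaf \cite{cart}. Oblique trees may cut along any hyperplane. This makes them attractive for regression functions with jumps, such as image intensities, because a cut can follow a jump location curve (JLC) of any orientation. The same freedom makes them hard to analyse. A greedy rule might slice a cell into ever thinner slivers, until the leaves hold too few observations to remove the noise.

Basak, Roy and Mukherjee \cite{brm} study an ORT that stops when the impurity gain is at most $r_n$. They state almost everywhere consistency and, where the gradient is continuous and non-zero, a rate of order $r_n^{1/8}$ up to an iterated logarithm. Their analysis assumes that trees fitted at successive resolutions are nested, which the algorithm does not guarantee. It also allows arbitrarily small thresholds, for which the tree interpolates the noise (Remark \ref{rem:small}). We analyse the same estimator without nestedness and find the correct exponents of $r_n$.

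\subsection{Literature review on related convergence results}

For greedy oblique trees of depth $k$, Cattaneo, Chandak and Klusowski \cite{cck} bound the excess training error by $O(1/k)$. This gives logarithmic risk bounds; their polynomial bounds need further assumptions on the fitted nodes. Zhan, Liu and Xia \cite{zlx} prove $L^2$ consistency for continuous functions.

Polynomial rates are known under the sufficient impurity decrease condition, which requires that some cut remove a fixed proportion of the variance in every cell \cite{chi,mw}; see \cite{chi2} for oblique cuts. Under this and further structural conditions, Xu, Cai and Tan \cite{xct} obtain nearly minimax pointwise rates for axis-parallel trees with threshold stopping. Like them, we control the square root of the gain uniformly and follow the path to a given point. However, sufficient impurity decrease does not hold uniformly over Lipschitz functions, as our lower bound examples show. Greedy trees can fail to converge polynomially at a point \cite{ckt}, and one remedy is to impose shape constraints on the cells \cite{bps}. Globally optimised partitions, such as wedgelets \cite{donoho}, attain much faster rates than ours, but they are different estimators.

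\subsection{Contributions of this paper}

Our main step is to prove that, in the plane, greediness itself prevents the formation of very thin cells (Theorems \ref{thm:ridge} and \ref{thm:size}). From this we obtain the pointwise exponent $1/4$ in place of $1/8$, the exponent $1/6$ without any condition on the gradient, and the exponent $2/5$ for the mean squared error. Each comes with a matching lower bound. To our knowledge, these are the first polynomial rates for the exhaustive greedy ORT over Lipschitz functions, with or without jumps. In dimension $p\ge3$ we also find the sharp exponent for the mean squared error, but only for logarithmically decreasing thresholds.

\subsection{Organization of this paper}

Section \ref{sec:method} recalls the estimator and Section \ref{sec:prop} states the pointwise results. Section \ref{sec:image} treats the denoising error of a whole image. Section \ref{sec:end} lists what remains open. The proofs are in Appendix \ref{app}.

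\section{Methodology}\label{sec:method}

Let $p\ge2$, $\Omega=[0,1]^p$ and $N=n^p$. We observe
\[
w(z)=f(z)+\varepsilon(z),\qquad z\in\{1/n,2/n,\dots,1\}^p .
\]
For $A\subset\Omega$, let $|A|$ be its volume and $\#A$ its number of lattice points. Let $\bar w_A$ be the average response in $A$, and put $f_A=|A|^{-1}\int_Af$.

\subsection{Recursive partitioning of the data}

A \emph{cut} divides a convex node $C$ by a hyperplane into daughters $A$ and $B$. Its impurity gain is
\[
\widehat\Delta(C,A)=\frac{\#A\,\#B}{(\#C)^2}\,(\bar w_A-\bar w_B)^2,
\]
taken to be zero if a daughter has no lattice point. Starting from $\Omega$, a node is split by a cut of maximal gain if that gain exceeds $r=r_n\in(0,1]$. Otherwise it is a leaf. Our results hold for every choice among maximising hyperplanes.

\subsection{The surface estimator}

If $L$ is the leaf containing $x\in\Omega$, then $\widehat f_n(x)=\bar w_L$. This is the estimator whose convergence is studied in \cite{brm}. It uses no pruning, sample splitting or constraint on the leaves.

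\section{Statistical Properties}\label{sec:prop}

\noindent\textbf{Notations \& Assumptions:} There are a closed, possibly empty, jump set $\Gamma\subset\Omega$ and constants $M\ge2$ and $\sigma$ such that:
\begin{enumerate}[label=A\arabic*:]
\item $|f|\le1$, and $|f(y)-f(z)|\le M|y-z|$ whenever the segment $[y,z]$ misses $\Gamma$.
\item For all $s>0$, the points of $\Omega$ within distance $s$ of $\Gamma$ have volume at most $Ms$.
\item The errors are independent, and $\mathbb E e^{u\varepsilon(z)}\le e^{\sigma^2u^2/2}$ for all real $u$.
\end{enumerate}
These hold throughout. Constants in $\lesssim$ and $O(\cdot)$ may depend on $p$, $M$, $\sigma$ and the parameters fixed in a statement. They do not otherwise depend on $f$, $x$, $n$ or $r$.

Let $p=2$, $0<\delta\le1\le K$ and $0<\nu\le1$. A point $x$ is \emph{$(\delta,K,\nu)$-regular} if $\operatorname{dist}(x,\Gamma)\ge\delta$ and, for every strip $S\ni x$ of any width $\tau$, the projection of $S\cap\Gamma$ onto the axis of $S$ has measure at most $K\tau^\nu$. If $\Gamma=\emptyset$, we declare every point to be $(1,1,2)$-regular. There are two main examples with jumps.
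\begin{itemize}
\item Suppose $\Gamma$ lies in $m$ lines. A point at distance at least $\delta$ from these lines is $(\delta,3m/\delta,1)$-regular. Indeed, a line that meets $S\cap\Omega$ makes an angle with $S$ whose sine is at least $(\delta-\tau)/\sqrt2$. This suffices if $\tau\le\delta/2$, and otherwise the bound is trivial.
\item Suppose $\Gamma$ consists of finitely many compact $C^2$ arcs with non-vanishing curvature. A strip meets them in length $O(\sqrt\tau)$, so every $x\notin\Gamma$ is regular with $\nu=1/2$.
\end{itemize}
We call $f$ \emph{$\delta$-steep} at $x$ if, for some unit vector $e$, we have $f(z+se)-f(z)\ge\delta s$ whenever $s>0$ and both points lie in $\Omega$ within $\delta$ of $x$. A gradient that is continuous and non-zero at $x$ gives this for some $\delta$.

Put $\psi(q)=\sqrt{q(1-q)}$. For a cut of a convex body $C$ with $q=|A|/|C|$, define the \emph{score} and the best score by
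\[
s_C(A)=\frac{\big|\int_A(f-f_C)\big|}{|C|\,\psi(q)}=\psi(q)\,|f_A-f_B|,
\qquad D(C)=\sup_As_C(A)\le1 .
\]
The score is the population version of $\widehat\Delta^{1/2}$. We call $C$ \emph{large} if
\[
|C|\ge v_n:=\frac{\log^3n}{nr}.
\]
Section \ref{app:lattice} constructs an event $\mathcal E_n$, of probability $1-O(n^{-2})$, on which the two versions agree up to $o(\sqrt r)$ for all large $C$.

Our first result is purely geometric. In the plane, fix a unit vector $e$, put $t=e\cdot z$, and call the lines $t=\text{const}$ \emph{vertical}. Let $U(t)$ be the proportion of the area of $C$ to the left of $t$. Let $\theta(t)$ be the proportion of the vertical section at $t$ that lies in $A$. Define
\[
J=\int\psi(U(t))\,|d\theta(t)| .
\]
If $f$ depends on $t$ only, integration by parts gives
\begin{equation}\label{eq:parts}
s_C(A)\le\frac{J}{\psi(q)}\,\sup\{s_C(A'):A'\text{ comes from a vertical cut}\}.
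\end{equation}

\begin{theorem}\label{thm:ridge}
Every cut of a planar convex body satisfies $J\le\psi(q)$, with equality only for vertical cuts.
\end{theorem}

On a thin cell, $f$ is nearly a function of the long coordinate. Theorem \ref{thm:ridge} then pushes the tree to cut across the cell. The next theorem makes this quantitative along an entire path.

\begin{theorem}\label{thm:size}
Let $p=2$ and fix $\nu$ and $\epsilon>0$. There are $c>0$ and $n_0$, independent of $\delta$ and $K$, with the following property. Put $\omega=(r\delta/K)^{1/\nu}$ and suppose that $n\ge n_0$ and
\[
v:=c\,(r^2\delta^2\omega)^{1+\epsilon}\ge v_n .
\]
Then, on $\mathcal E_n$, every node containing a $(\delta,K,\nu)$-regular point has area at least $v$.
\end{theorem}

Next, a cell without a good cut is one on which $f$ is nearly constant. Part (iii) below is a version, for convex cells and functions with jumps, of an interpolation inequality of Gerber, Jiang, Polyanskiy and Sun \cite{gjps}.

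\begin{lemma}\label{lem:flat}
Fix $\delta\in(0,1]$ and $m$. Let $C\subset\Omega$ be a convex body, and let $x\in C$ satisfy $\operatorname{dist}(x,\Gamma)\ge\delta$ in (i) and (ii).
\begin{enumerate}[label=(\roman*)]
\item $|f(x)-f_C|\lesssim D(C)^{1/(p+1)}$.
\item If $p=2$ and $f$ is $\delta$-steep at $x$, then $|f(x)-f_C|\lesssim D(C)^{1/2}$.
\item If $\Gamma$ lies in $m$ hyperplanes, then $\int_C(f-f_C)^2\lesssim|C|\,D(C)^{4/(p+3)}$.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $p=2$. Fix $(\delta,K,\nu)$ and $a<\nu/(3\nu+1)$, and let $r_n\ge n^{-a}$. For all large $n$, on $\mathcal E_n$, simultaneously at all $(\delta,K,\nu)$-regular points $x$,
\[
|\widehat f_n(x)-f(x)|\lesssim
\begin{cases}
r_n^{1/6}&\text{in general},\\
r_n^{1/4}&\text{if $f$ is $\delta$-steep at $x$}.
\end{cases}
\]
Almost surely, these bounds hold for all but finitely many $n$.
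\end{theorem}

Thus any $a<1/4$ is allowed for polygonal JLCs, and any $a<1/5$ for strictly curved ones. Without jumps any $a<2/7$ is allowed, and the first bound holds in the supremum norm over $\Omega$. Both exponents of $r_n$ are attained.

\begin{theorem}\label{thm:lower}
Let $p=2$ and $n^{-2/7}\le r_n\to0$. For all large $n$ there is a smooth $1$-Lipschitz $f$ such that $\sup_\Omega|\widehat f_n-f|\gtrsim r_n^{1/6}$ on $\mathcal E_n$. There is another, $\frac12$-steep at every point, such that $\sup_\Omega|\widehat f_n-f|\gtrsim r_n^{1/4}$ on $\mathcal E_n$.
\end{theorem}

\begin{remark}\label{rem:small}\rm
Our lower bound on $r_n$ replaces the condition $\sum_n\sqrt{r_n}<\infty$ of \cite{brm}, and the two ranges are disjoint. Some lower bound is necessary. With Gaussian noise, all responses differ pairwise by at least $N^{-3}$ with probability $1-O(1/N)$. Order the $m\ge2$ points of a node along a generic direction. Some partial sum $S_k$ of the centred responses then has $|S_k|\ge N^{-3}/4$, and the corresponding gain is $S_k^2/\{k(m-k)\}\ge N^{-8}/4$. For $r_n=N^{-9}$, which meets the summability condition, every leaf therefore contains a single lattice point.
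\end{remark}

\section{An Application: Image Denoising}\label{sec:image}

A denoised image is usually judged by its error over all pixels, including those next to an edge:
\[
\mathrm{MSE}_n=N^{-1}\sum_z\{\widehat f_n(z)-f(z)\}^2 .
\]

\begin{theorem}\label{thm:mse}
Let $\Gamma$ lie in a fixed number $m$ of hyperplanes. For all large $n$, on $\mathcal E_n$,
\[
\mathrm{MSE}_n\lesssim r_n^{2/(p+3)}
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $p=2$ and $r_n\ge n^{-a}$, for a fixed $a<5/28$ (or $a<2/7$ if $\Gamma=\emptyset$);
\item $p\ge2$ and $r_n\ge(\log n)^{-1/2}$.
\end{enumerate}
Conversely, let $p\ge2$ and $n^{-2/7}\le r_n\to0$. For all large $n$, some smooth $1$-Lipschitz $f$ has $\mathrm{MSE}_n\gtrsim r_n^{2/(p+3)}$ on $\mathcal E_n$.
\end{theorem}

For an $n\times n$ image with polygonal edges, a suitable threshold therefore gives $\mathrm{MSE}_n=O(n^{-1/14+\epsilon})$ almost surely.

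\section{Concluding Remarks}\label{sec:end}

The exponents of $r_n$ found here are sharp in the worst case. We do not claim that the admissible ranges of $r_n$ are optimal, and the resulting rates in $n$ are far from the minimax rates. Our examples of jump sets have finitely many JLCs, whereas \cite{brm} allow countably many. The proof of Theorem \ref{thm:size} uses planar geometry in an essential way, and we do not know whether polynomial thresholds are admissible for $p\ge3$.

\appendix
\section{Proofs}\label{app}

In geometric arguments we identify a node with its closure.

\subsection{The event $\mathcal E_n$}\label{app:lattice}

With probability $1-O(n^{-2})$ we have $\max|\varepsilon|\lesssim\sqrt{\log n}$ and $\sum\varepsilon^4\lesssim N$, by a union bound and Chebyshev's inequality. We claim that, with the same probability, all convex $A\subset\Omega$ satisfy
\begin{equation}\label{eq:unif}
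\Big|\frac{\#A}N-|A|\Big|+\Big|\frac1N\sum_{z\in A}w(z)-\int_Af\Big|\le\xi_n,
\qquad \xi_n\asymp\frac{\sqrt{\log n}}n .
\end{equation}
The lattice cubes meeting $\partial A\cup\Gamma$ have total volume $O(1/n)$. So the deterministic errors are $O(1/n)$.

For the noise we use Bronshtein's theorem \cite{bron}: the convex subsets of $\Omega$ have a $2^{-k}$-net in the Hausdorff metric with log-cardinality $O(2^{k(p-1)/2})$. Approximate $A$ in these nets for $0\le k\le\lceil\log_2n\rceil$. Consecutive approximants differ in $O(N2^{-k})$ lattice points, and the last differs from $A$ in $O(N/n)$ points. A union bound over pairs of consecutive approximants gives
\[
\Big|\sum_{z\in A}\varepsilon(z)\Big|\lesssim\sum_k\big\{N2^{-k}(2^{k(p-1)/2}+\log n)\big\}^{1/2}+\frac Nn\sqrt{\log n}\lesssim\frac Nn\sqrt{\log n}.
\]
This proves the claim. Let $\mathcal E_n$ be the intersection of these events. From now on we work on $\mathcal E_n$, with $n$ large.

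Let $C$ be large and put $\xi=\xi_n/|C|\lesssim r\log^{-5/2}n$. Then $|\bar w_C-f_C|\lesssim\xi$. Take a daughter with $q\le1/2$. We have $\hat q:=\#A/\#C\in[q-4\xi,q+4\xi]$ and
\[
\widehat\Delta^{1/2}=\Big|\frac1{\#C}\sum_{z\in A}(w(z)-\bar w_C)\Big|\Big/\psi(\hat q).
\]
If $q\le8\xi$, both $\widehat\Delta^{1/2}$ and $s_C(A)$ are $O(\sqrt{\xi\log n})$. Otherwise, the numerator differs by $O(\xi)$ from its population version, which is $O(q)$, and $\psi(q)/\psi(\hat q)=1+O(\xi/q)$. In both cases $|\widehat\Delta^{1/2}-s_C(A)|\lesssim\sqrt{r/\log n}$. Hence, for every large node $C$,
\begin{align}
C\text{ is a leaf}&\ \Longrightarrow\ D(C)\le2\sqrt r\ \text{ and }\ |\bar w_C-f_C|\le r,\label{eq:leaf}\\
C\text{ is split into }A,B&\ \Longrightarrow\ s_C(A)\ge\tfrac12\sqrt r\ \text{ and }\ s_C(A)\ge(1-o(1))D(C).\label{eq:split}
\end{align}

\subsection{Proof of Theorem \ref{thm:ridge}}

Use coordinates $(t,y)$. Affine maps that preserve vertical lines preserve $q$ and $J$. So we may assume that $C$ is \emph{normalised}: it has area one and projects onto $t\in[0,1]$. A vertical cut has $J=\psi(q)$, so consider a non-vertical one.

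The \emph{profile} of a set is the length of its section, as a function of $t$. Let $\rho,\alpha,\beta$ be the profiles of $C,A,B$, so that $\theta=\alpha/\rho$. Each is concave on its support, and $1\le\max\rho\le2$. To the left of a maximum of $\rho$ we have $\rho(t)\ge t$, so $U\le t\rho\le\rho^2$. To the right, likewise, $1-U\le\rho^2$. Thus
\begin{equation}\label{eq:psirho}
\psi(U)\le\rho .
\end{equation}
With $h=\max\alpha$, unimodality of $\alpha$ and $\rho$ now gives
\begin{equation}\label{eq:crude}
J\le\int|\alpha'|+\int\min(h,\rho)\frac{|\rho'|}\rho\le2h\{2+\log(2/h)\}.
\end{equation}

The following inequality is classical when $C$ is a triangle, where its equality case is associated with M\"obius.

\begin{lemma}\label{lem:mob}
Let a triangle of area $m>0$ have its vertices on the boundary of a convex body $C$ of area one. Let its sides cut off caps of areas $a,b,c$. Then $m^2\ge4abc$. If equality holds, $C$ is a triangle and the three vertices are interior to three different sides of it.
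\end{lemma}

\pf Assume $abc>0$. In barycentric coordinates, supporting lines at the vertices give
\[
x_2+s_1x_3\ge0,\qquad x_3+s_2x_1\ge0,\qquad x_1+s_3x_2\ge0
\]
on $C$, with $0<s_i<\infty$. Put $X_0=s_2+1/s_3$, $Y_0=s_3+1/s_1$ and $Z_0=s_1+1/s_2$. The section of the first cap at $x_1=-u$ has length at most $1-(X_0-1)u$ times its base. So $a\le m/(X_0-1)$ if $X_0>1$, and in every case $X:=1+m/a\ge X_0$. Similarly $Y:=1+m/b\ge Y_0$ and $Z:=1+m/c\ge Z_0$.

The pairwise products of $X_0,Y_0,Z_0$ exceed one. Hence $F=XYZ-X-Y-Z$ is strictly increasing in each variable above $(X_0,Y_0,Z_0)$. Expanding, and using $m+a+b+c=1$,
\[
\frac{m^2}{abc}-2=F(X,Y,Z)\ge F(X_0,Y_0,Z_0)=s_1s_2s_3+\frac1{s_1s_2s_3}\ge2 .
\]
Equality forces each cap to fill the triangle between its base and the two supporting lines. \epf

For measurable $G$ with $|G|\le\psi(U)$, put $\Lambda(\phi)=-\int_0^1G\,(\phi/\rho)'\,dt$. We write $\Lambda(S)$ when $\phi$ is the profile of $S$. The functional is linear and $\Lambda(C)=0$.

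\begin{lemma}\label{lem:dual}
Suppose $|\Lambda(A)|\le\psi(|A|)$ for every non-vertical cut. Then no non-vertical cut gives equality.
\end{lemma}

\pf Suppose one does. Whichever daughter is named $A$, we can shear, reflect and change the sign of $G$ so that $A=C\cap\{y\ge0\}$ and $\Lambda(A)=\psi(q)=\mu q$, where $\mu=\sqrt{(1-q)/q}$. Let the chord run from $P=(t_0,0)$ to $Q=(t_1,0)$, with $t_0<t_1$.

Call $x$ \emph{admissible} if $t_0<x<t_1$, or if $x\in\{t_0,t_1\}$ and $\alpha(x)\beta(x)>0$. The latter can occur only at $x=0$ or $x=1$. Let $T_x$ be the tent function of height one on $[t_0,t_1]$ with peak at $x$, and let $R_x=(x,-\beta(x))$.

\emph{Step 1: $\Lambda(T_x)\le\mu\int T_x$ for admissible $x$.} The triangle $PQR_x$ has profile $\beta(x)T_x$; let $m$ be its area. Its caps are $A$ and two others, $S_1$ and $S_2$, of areas $u_1$ and $u_2$. Put $u=u_1+u_2=1-q-m$. Lemma \ref{lem:mob} gives $\pi:=qu_1u_2\le m^2/4$. Therefore
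\begin{align*}
q\{\psi(u_1)+\psi(u_2)\}^2&=qu(q+m)+2\pi+2\sqrt{\pi\{q(q+m)+\pi\}}\\
&\le qu(q+m)+m^2+mq=(q+m)^2(1-q).
\end{align*}
It follows that
\[
\Lambda(A)+\Lambda(PQR_x)=-\Lambda(S_1)-\Lambda(S_2)\le\psi(u_1)+\psi(u_2)\le\mu(q+m),
\]
which is the claim. Call $x$ \emph{tight} if equality holds. In that case $C$ is a triangle, $P,Q,R_x$ are interior to different sides, $t_0<x<t_1$, and the cuts $PR_x$ and $QR_x$ both give equality in the hypothesis.

A non-negative concave function on $[t_0,t_1]$ is a mixture of tents with respect to a finite positive measure. The measure has mass at an endpoint only if the function is positive there. If the function is at most $\rho$, then $\Lambda$ commutes with the mixture, because \eqref{eq:psirho} gives absolute integrability as in \eqref{eq:crude}.

\emph{Step 2: the cut is not crossing.} We call a cut \emph{crossing} if, possibly after reflecting $t$, we have $\alpha(t_0)=0<\beta(t_0)$ and $\beta(t_1)=0<\alpha(t_1)$. Suppose this holds, and put $Q'=(t_1,\alpha(t_1))$. Then $A$ consists of the triangle $PQQ'$ of area $m$, the cap $A_0$ above $PQ'$ of area $a$, and the part to the right of $t_1$, of area $v$. Step 1 gives $\Lambda(A_0)\le\mu a$.

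Rotate the cut about $P$ until it passes through $R_x$, with $x<t_1$ close to $t_1$. This adds to $A$ a set with profile $\min\{k(t-t_0),\beta(t)\}$ on $[t_0,t_1]$, where $k=\beta(x)/(x-t_0)$. Let $\phi_x$ be the multiple of this profile that agrees with the profile of $PQQ'$ on $[t_0,x]$. The hypothesis and the concavity of $\psi$ give $\Lambda(\phi_x)\le\psi'(q)\int\phi_x$. Also $\int\phi_x\to m$ as $x\uparrow t_1$.

Subtract $\phi_x$ from the profile of $A\setminus A_0$. The remainder vanishes for $t\le x$, increases to $\rho(t_1)$ on $[x,t_1]$, and equals $\rho$ afterwards. Its ratio to $\rho$ has total variation $1+o(1)$, all of it in $[x,t_1]$. So its value under $\Lambda$ is at most $\psi(v)+o(1)$. Altogether,
\begin{equation}\label{eq:cross}
\mu q=\Lambda(A)\le\Lambda(A_0)+\psi'(q)m+\psi(v)\le\mu a+\psi'(q)m+\psi(v).
\end{equation}
As $q=a+m+v$, the inequality between the outer terms is equivalent to $v(1-q)+m/2\le\psi(q)\psi(v)$. Squaring, and using $q(1-v)=a+m+v(1-q)$, turns this into $m^2\le4(1-q)av$.

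By Lemma \ref{lem:mob}, equality holds here and hence throughout \eqref{eq:cross}. Thus $a,v>0$, the points $P,Q,Q'$ are interior to different sides of the triangle $C$, and some $x$ is tight. Then $Q'$ and $R_x$ lie on the same side of $C$. This is impossible: both have abscissae in $(0,1)$, and one is on the upper boundary while the other is on the lower boundary.

\emph{Step 3: the remaining cuts.} Since the cut is not crossing, we can name the daughters so that $\alpha>0$ implies $\beta>0$ at both $t_0$ and $t_1$. Then $A$ lies over $[t_0,t_1]$ and $\alpha$ is a mixture of admissible tents. As $\Lambda(A)=\mu q$, some $x$ is tight. At least one of $P,Q$ is then interior to a non-vertical side of $C$. There $\alpha=0<\beta$, so this point is on the upper boundary. The cut joining it to $R_x$ is crossing and gives equality. This contradicts Step 2. \epf

To prove the theorem, first let $G$ be smooth with compact support in $(0,1)$ and $|G|\le\psi(U)$. Then $\Lambda(A)=\int_Ag$, where $g=G'/\rho$ is bounded and has mean zero. The ratio $|\int_Ag|/\psi(|A|)$ is continuous in the cut and tends to zero as $|A|\to0$ or $1$. So it has a maximum $D$. For vertical cuts the ratio is at most one. If $D>1$, the maximiser is non-vertical and $G/D$ contradicts Lemma \ref{lem:dual}. Hence $D\le1$. Taking the supremum over $G$ gives $J\le\psi(q)$.

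Consequently, the hypothesis of Lemma \ref{lem:dual} holds for every measurable $G$ with $|G|\le\psi(U)$. The choice $G=-\psi(U)\operatorname{sign}\theta'$ shows that $J<\psi(q)$ for each non-vertical cut. \epf

\subsection{Proof of Theorem \ref{thm:size}}

Fix the direction $e$. Call a cut \emph{$\eta$-good} if $J\ge(1-\eta)\psi(q)$, where $\eta\le1/2$. Projections are onto the $t$-axis.

\begin{lemma}\label{lem:good}
Let $C$ be normalised.
\begin{enumerate}[label=(\roman*)]
\item A daughter of area $q\le1/2$ of an $\eta$-good cut has a projection of length $O(\sqrt q\log(1/q))$.
\item Given $q_0,\zeta>0$, there is $\eta>0$ such that the chord of any $\eta$-good cut with $q_0\le q\le1-q_0$ has a projection of length at most $\zeta$.
\end{enumerate}
\end{lemma}

\pf For an interval $I\subset[0,1]$, a homothety of ratio $|I|$ with a suitable centre in $C$ maps $C$ into $C\cap\{t\in I\}$. Thus
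\begin{equation}\label{eq:homo}
|C\cap\{t\in I\}|\ge|I|^2 .
\end{equation}
This proves (i) for vertical cuts. For other cuts, \eqref{eq:crude} and $h\ge q$ give $h\gtrsim\sqrt q/\log(1/q)$. By concavity, the projection has length at most $2q/h$.

If (ii) fails, take counterexamples with $\eta\to0$, sheared so that the cut is $y=0$. The bodies lie in $|y|\le2/\zeta$. Along a subsequence they converge to a normalised body, which $y=0$ cuts into parts of area at least $q_0$. On $[\gamma,1-\gamma]$ the slopes of the upper and lower boundaries converge boundedly and almost everywhere, and so does $\theta'$. Outside this interval, \eqref{eq:psirho} gives $\psi(U)\le\min(\rho,\sqrt{2\gamma})\le(2\gamma)^{1/4}\sqrt\rho$. Since $|\theta'|\le(|\alpha'|+|\beta'|)/\rho$, the contribution to $J$ from there is at most
\[
(2\gamma)^{1/4}\Big(\int_{\alpha>0}\frac{|\alpha'|}{\sqrt\alpha}+\int_{\beta>0}\frac{|\beta'|}{\sqrt\beta}\Big)\lesssim\gamma^{1/4}.
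\]
So $J$ converges, and the limiting non-vertical cut has $J=\psi(q)$. This contradicts Theorem \ref{thm:ridge}. \epf

The next lemma says that good cuts cannot remove much area without shortening the cell.

\begin{lemma}\label{lem:growth}
For each $\epsilon>0$ there is $\eta>0$ with the following property. Let $C_0\supset\dots\supset C_k$, each a daughter of its predecessor under an $\eta$-good cut, and let $\ell_j$ be the length of the projection of $C_j$. Then $|C_k|/|C_0|\ge\frac12(\ell_k/\ell_0)^{2+\epsilon}$.
\end{lemma}

\pf Divide the chain into blocks, ending a block as soon as the area is at most half its value at the start of the block. An incomplete final block accounts for the factor $\frac12$. It remains to show $|C_k|\ge\ell_k^{2+\epsilon}$ when $C_0$ is normalised and $|C_k|\le\frac12<|C_{k-1}|$. After a shear, $C_0\subset[0,1]\times[-2,2]$.

Let $q'=|C_k|/|C_{k-1}|$. By Lemma \ref{lem:good}(i), there is $q_1=q_1(\epsilon)\le1/2$ such that $q'\le q_1$ implies $\ell_k^{2+\epsilon}\le q'/2\le|C_k|$. So assume $q'>q_1$. Choose $\gamma>0$ with $(u+6\gamma)^{1+\epsilon/2}\le u$ for all $u\in[q_1/2,1/2]$.

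Let $I$ be the projection of $C_k$, and let $I'$ be $I$ with length $\gamma$ removed at each end. We show that the total area discarded over $I'$ is at most $2\gamma$. Since sections have length at most $2$, \eqref{eq:homo} then gives $\ell_k^2\le|C_k|+6\gamma$, which suffices. Take $q_0\le q_1$ small.

First consider a discarded piece $S$ that reaches over $I'$ and has relative area $q\le q_0$ in its parent. By Lemma \ref{lem:good}(i), its projection has length at most $q^{2/5}\le\gamma/2$. It therefore stays at distance at least $\gamma/2$ from the ends of its parent's projection. So $S$ is bounded by its chord and a boundary arc of slope at most $8/\gamma$. Its diameter is $d=O_\gamma(q^{2/5})$.

Let the chord have length $\lambda$, and let $H\ge|S|/d$ be the height of $S$ over it. Discarding $S$ lowers the perimeter by at least
\[
\sqrt{\lambda^2+4H^2}-\lambda\ge H^2/d\ge|S|^2/d^3\ge c_\gamma q^{4/5}.
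\]
The perimeter starts at $10$ or less and never increases. So these pieces have total area at most $10q_0^{1/5}/c_\gamma$. Fix $q_0$ so that this is at most $\gamma$.

At most $2/q_0$ cuts discard a relative area above $q_0$. Lemma \ref{lem:good}(ii) applies to each of them; use it with $\zeta=\gamma q_0/4$. Over the interior of $I$, such a cut discards points only above the projection of its chord. It thus discards area at most $2\zeta$ there. The total is again at most $\gamma$. \epf

Now let $x$ be regular and let $\Omega=C_0\supset C_1\supset\cdots$ be the nodes containing it, with diameters $d_j$. Put $\tau=c_0\omega$, with $c_0$ small. Note that $\omega\le\delta\sqrt r$. No constant below depends on $\delta$, $K$ or $c$.

We argue by induction. Suppose that $C_0,\dots,C_j$ have area at least $v$, so that they are large, and that $C_j$ is split. For $k\le j$, the oscillation of $f$ on $C_k$ is at most $\min(2,Md_k/\delta)$, because $d_k\ge\delta$ if $C_k$ meets $\Gamma$. A score is at most $\sqrt q$ times the oscillation. So \eqref{eq:split} gives
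\begin{equation}\label{eq:step}
\frac{|C_{k+1}|}{|C_k|}\gtrsim r\max\Big(1,\frac{\delta^2}{d_k^2}\Big),\qquad\text{and hence}\quad d_k\gtrsim\delta\sqrt r .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
|C_j|\gtrsim r\tau d_j^{2+\epsilon}.
\end{equation}
If the minimal width of $C_j$ exceeds $\tau$, then $|C_j|\ge\tau d_j/2$ and the claim holds. Otherwise, let $C_i$ be the first node that lies in a strip $S$ of width $\tau$. Then $i\ge1$, and \eqref{eq:step} gives $|C_i|\gtrsim r\tau d_{i-1}$. Take $e$ along $S$. For $i\le k\le j$ we have $\ell_k\ge d_k-\tau\ge d_k/2$, if $c_0$ is small.

Let $\tilde f(t)$ be the average of $f$ over the vertical section of $C_k$ at $t$. On sections that miss $\Gamma$ we have $|f-\tilde f|\le M\tau$. If some section meets $\Gamma$, then $\ell_k\ge\delta/2$. By regularity, such sections carry a proportion at most $2K\tau^\nu/\ell_k\le4c_0^\nu r$ of the area. Therefore
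\[
\frac1{|C_k|}\int_{C_k}(f-\tilde f)^2\le(M^2c_0^2+16c_0^\nu)\,r=:c_1^2r .
\]
Vertical cuts have the same scores for $f$ and $\tilde f$. By \eqref{eq:parts} and the Cauchy--Schwarz inequality, the chosen cut satisfies
\[
s_{C_k}(A)\le\frac J{\psi(q)}D(C_k)+c_1\sqrt r .
\]
With \eqref{eq:split}, this gives $J/\psi(q)\ge1-2c_1-o(1)$. For small $c_0$ and large $n$, Lemma \ref{lem:growth} thus applies to $C_i\supset\dots\supset C_j$. Since $\ell_i\le d_{i-1}\le\sqrt2$, it yields \eqref{eq:claim}.

Finally, \eqref{eq:step} and \eqref{eq:claim} give
\[
|C_{j+1}|\gtrsim r^2\delta^2\omega\,d_j^{\,\epsilon}\gtrsim(r^2\delta^2\omega)^{1+\epsilon}.
\]
For small $c$ this is at least $v$, which completes the induction. \epf

\subsection{Proof of Lemma \ref{lem:flat}}

Let $\chi$ be a finite signed measure, and let $\phi$ be smooth and supported in the ball of radius $p$. Then
\begin{equation}\label{eq:radon}
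\Big|\int\phi\,d\chi\Big|\lesssim\|\phi\|_{H^{(p+1)/2}}\sup_{\text{half-spaces }V}|\chi(V)| .
\end{equation}
This is a dual form of an embedding of Mao, Siegel and Xu \cite{msx}. We give the argument because $\chi$ need not be confined to the ball. Fourier inversion in polar coordinates gives $\phi(z)=\int k_u(u\cdot z)\,du$ over the unit sphere, with $\hat k_u(s)$ proportional to $|s|^{p-1}\hat\phi(su)$. Moreover,
\[
\int k_u(u\cdot z)\,d\chi(z)=\int k_u'(t)\,\chi\{u\cdot z>t\}\,dt .
\]
Since $\|k_u'\|_{L^1}\lesssim\|\widehat{k_u'}\|_{H^1}$, the Cauchy--Schwarz inequality gives
\[
\Big(\int\|k_u'\|_{L^1}du\Big)^2\lesssim\int(1+|\xi|)^{p+1}\big(|\hat\phi|^2+|\nabla\hat\phi|^2\big)d\xi\lesssim\|\phi\|^2_{H^{(p+1)/2}} .
\]
The last step uses the bounded support of $\phi$. This proves \eqref{eq:radon}.

Put $g=f-f_C$ and $D=D(C)$. The measure $g1_C\,dz$ gives every half-space a mass of absolute value at most $D|C|$. Fix a smooth radial probability density $\varphi$ supported in the unit ball. For an ellipsoid $E\subset C$, let $\langle g\rangle_E$ be the average of $g$ weighted by the affine image of $\varphi$. Affine maps preserve half-spaces, so \eqref{eq:radon} gives
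\begin{equation}\label{eq:bump}
|\langle g\rangle_E|\lesssim D|C|/|E| .
\end{equation}
By John's theorem, $C$ contains an ellipsoid $E_0$ whose concentric $p$-fold dilate contains $C$. In (i) and (ii) we also use $|f(z)-f(x)|\le M|z-x|/\delta$, which holds for all $z\in\Omega$.

\emph{(i)} Shrink $E_0$ towards $x$ by a factor $h\le1$. Then \eqref{eq:bump} gives $|g(x)|\lesssim h+Dh^{-p}$. Optimise over $h$.

\emph{(ii)} Let $\tau$ be the minimal width of $C$. Shrinking $E_0$ towards $x$ by the factor $\delta/2$ gives an ellipse $E$ within $\delta$ of $x$ that contains a concentric disc of radius $\delta\tau/8$. Halve $E$ about its centre, and translate the result by $\pm\delta\tau/16$ in the steep direction. Both translates lie in $E$, and their weighted averages differ by at least $\delta^2\tau/8$. So \eqref{eq:bump} gives $\tau\lesssim D$.

Now take the $t$-axis along a strip of width $\tau$ containing $C$, and normalise. Let $I\subset[0,1]$ be an interval of length $h$ containing the abscissa of $x$. The vertical cuts at the ends of $I$, \eqref{eq:psirho} and the concavity of $\rho$ give
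\[
\Big|\int_{C\cap\{t\in I\}}g\Big|\le2D\max_I\rho\le\frac{4D}h\int_I\rho .
\]
In the original coordinates this slab has diameter $O(h+\tau)$. Hence $|g(x)|\lesssim h+D+D/h$. Optimise over $h$.

\emph{(iii)} The hyperplanes divide $C$ into at most $2^m$ convex pieces, inside each of which $g$ is $M$-Lipschitz. Let $C'$ be one of them and put $\pi=|C'|/|C|$. Change coordinates so that the John ellipsoid of $C'$ is the unit ball. The Lipschitz constant remains $O(1)$, and half-spaces now have mass $O(D/\pi)$.

For $h\le1/2$, let $C''=(1-h)C'$, $\varphi_h=h^{-p}\varphi(\cdot/h)$ and $\phi=(g1_{C''})*\varphi_h$. Then $\phi$ is supported in $C'$. With $b=\|g\|_{L^2(C'')}$, the Lipschitz bound and \eqref{eq:radon} give
\[
b^2-O(hb)\le\int_Cg\phi\lesssim h^{-(p+1)/2}\,b\,D/\pi .
\]
Comparing $g(z)$ with $g((1-h)z)$, we get $\|g\|_{L^2(C')}\lesssim b+h\lesssim h+h^{-(p+1)/2}D/\pi$. Optimise over $h$, or use $|g|\le2$ if $D/\pi$ is not small. The mean square of $g$ on $C'$ is then $O((D/\pi)^{4/(p+3)})$. Multiply by $\pi$ and sum over the pieces, noting that $4/(p+3)\le1$. \epf

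\subsection{Proof of Theorem \ref{thm:main}}

For fixed $\delta$ and $K$, Theorem \ref{thm:size} has $v\asymp r^{(2+1/\nu)(1+\epsilon)}$. Since $a(3+1/\nu)<1$, we have $v\ge v_n$ for small $\epsilon$ and large $n$. So the leaf of every regular point is large. Combine \eqref{eq:leaf} with Lemma \ref{lem:flat}(i) and (ii). The last assertion follows from the Borel--Cantelli lemma. \epf

\subsection{Proof of Theorem \ref{thm:lower}}

Let $z_0$ be the centre of $\Omega$. In any dimension, if $f$ is supported within $1/4$ of $z_0$, then
\begin{equation}\label{eq:root}
D(\Omega)\lesssim\sup_{\text{half-spaces }V}\Big|\int_Vf\Big| .
\end{equation}
Indeed, the smaller daughter either meets the support and has $q\gtrsim1$, or misses it and has score $q|f_\Omega|/\psi(q)$.

Let $\varphi_0$ be a smooth $\frac12$-Lipschitz bump supported in the unit ball (or interval), with $\varphi_0(0)>0$. Let $\kappa$ be a small constant. For the first claim take $f=h\varphi_0((z-z_0)/h)$ with $h=\kappa r^{1/6}$. Then $D(\Omega)=O(h^3)<\sqrt r/2$, so the root is a leaf by \eqref{eq:split}. Thus $\widehat f_n$ is constant, while $f$ oscillates by a multiple of $h$.

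For the second claim take
\[
f(z)=z_2/2+g(z_1),\qquad g(t)=\kappa h\,\varphi_0\big((t-\tfrac12)/h\big),\qquad h=r^{1/4}.
\]
A \emph{band of height $H$} is a trapezoid in $\Omega$ of area $H$, with sides on $z_1=0$ and $z_1=1$, whose top and bottom have slopes at most $\zeta H$ in absolute value. Here $\zeta$ is a small constant, fixed before $\kappa$. The root is a band.

Any daughter of a band reaches one of its two sides. If it also meets the support of $g$, its projection on the $z_1$-axis has length at least $1/4$, so its normalised profile is at most $8q$. Hence all scores for $g$ on a band are $O(\|g\|_{L^1})=O(\kappa\sqrt r)$. The best score for $z_2/2$ is of order $H$.

Suppose a large band is split. By \eqref{eq:split}, $H\gtrsim\sqrt r$, and the chosen cut is optimal for $z_2$ up to a factor $1-O(\kappa)-o(1)$. On a rectangle, the horizontal bisector is the unique optimal cut for $z_2$: horizontal slabs are best for each $q$, and their scores are proportional to $\psi(q)$. By compactness, for small $\zeta$ and $\kappa$, the chosen line stays within $H/10$ of the horizontal line through the midpoint of the band's central section. Both daughters are then trapezoids of height at least $0.4H$. By \eqref{eq:parts} and Lemma \ref{lem:good}(ii) with $e=(0,1)$, the line has slope at most $\zeta H/10$ once $\kappa$ is small enough.

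Pass to the daughter that does not use the older of the two bounding lines, and let $H'$ be its height. Each of its lines is an edge of $\Omega$ or was drawn in a band of height at most $H'/0.16$. So it is again a band. It is large because $H'\gtrsim\sqrt r$.

Continuing in this way, we reach a leaf that is a band. By \eqref{eq:leaf}, its height is $O(\sqrt r)$. On it $f$ oscillates by at least $\kappa h\varphi_0(0)-O(\sqrt r)\gtrsim r^{1/4}$, while $\widehat f_n$ is constant. \epf

\subsection{Proof of Theorem \ref{thm:mse}}

Let $L$ be a large leaf. As in Section \ref{app:lattice}, the Riemann sum of $(f-f_L)^2$ over $L$ has error $O(1/n)$. By \eqref{eq:leaf} and Lemma \ref{lem:flat}(iii), $L$ contributes $O(|L|r^{2/(p+3)}+1/n)$ to $\mathrm{MSE}_n$. There are at most $1/v_n\le nr$ large leaves, so together they contribute $O(r^{2/(p+3)})$.

Let $\pi_n$ be the proportion of lattice points in the other leaves. By Jensen's inequality within each leaf, they contribute at most $8\pi_n+2N^{-1}\sum\varepsilon^2$, the sum being over those points. On $\mathcal E_n$ this is $O(\min\{\pi_n\log n,\sqrt{\pi_n}\})$.

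\emph{Case (a).} If $\Gamma=\emptyset$, then $\pi_n=0$, as in the proof of Theorem \ref{thm:main}. Otherwise put $\delta=r^{2/5}/\log n$. Points at distance at least $\delta$ from the $m$ lines are $(\delta,3m/\delta,1)$-regular. For them Theorem \ref{thm:size} has $v\asymp(r^3\delta^4)^{1+\epsilon}$. Since $28a/5<1$, this exceeds $v_n$ for small $\epsilon$ and large $n$. Hence $\pi_n\lesssim\delta$, and $\pi_n\log n\lesssim r^{2/5}$.

\emph{Case (b).} Splitting $C$ lowers the residual sum of squares by more than $r\,\#C$, and this sum starts at $O(N)$. So the average depth of a lattice point is $O(1/r)$. By Kraft's inequality, the average depth is at least
\[
\sum_L\frac{\#L}N\log_2\frac N{\#L}.
\]
A leaf that is not large has $\#L/N\le n^{-1/2}$. Hence $\pi_n\lesssim1/(r\log n)\le r$, and $\sqrt{\pi_n}\lesssim r^{2/(p+3)}$.

\emph{The lower bound.} As in \cite{gjps}, we use a function whose frequencies lie near a sphere. Take $f(z)=h\,\varphi_1(s)\cos(s/h)$, where $s=|z-z_0|$ and $h=\kappa r^{1/(p+3)}$. Here $\varphi_1\ne0$ is smooth, supported in $(1/8,1/4)$, and small enough that $f$ is $1$-Lipschitz.

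A half-space at distance $u\ge0$ from $z_0$ meets the sphere of radius $s>u$ about $z_0$ in an area proportional to $s^{p-1}\int_{u/s}^1(1-y^2)^{(p-3)/2}dy$. The integral of $f$ over the half-space is therefore
\[
h\int_u^\infty(s-u)^{(p-1)/2}\,\Phi_u(s)\cos(s/h)\,ds,
\]
where $\Phi_u$ is smooth, vanishes for $s\ge1/4$, and has derivatives bounded uniformly in $u$. Split the integral with a smooth cutoff at $s-u\asymp h$. Bound the near part directly, and integrate the far part by parts $p+1$ times. Both parts contribute $O(h^{(p+3)/2})$. Taking $u=0$ and passing to complements gives the same bound for all half-spaces.

By \eqref{eq:root} and \eqref{eq:split}, the root is a leaf when $\kappa$ is small. Then $\mathrm{MSE}_n$ is at least the variance of $f$ on the lattice. This is within $O(1/n)$ of its variance on $\Omega$, which is of order $h^2\asymp r^{2/(p+3)}$. \epf

\begin{thebibliography}{99}\small
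\bibitem{brm} S. Basak, A. Roy and P. S. Mukherjee. Estimation of piecewise continuous regression function in finite dimension using oblique-axis regression tree with applications in image denoising. arXiv:2503.16007.
\bibitem{bps} J. Bettinger, F. Portier and A. Saumard. On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132.
\bibitem{cart} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{bron} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{cck} M. D. Cattaneo, R. Chandak and J. M. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. \emph{Ann. Statist.} 52, 2024.
\bibitem{ckt} M. D. Cattaneo, J. M. Klusowski and P. M. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
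\bibitem{chi2} C.-M. Chi. Optimizing high-dimensional oblique splits. arXiv:2503.14381.
\bibitem{chi} C.-M. Chi, P. Vossler, Y. Fan and J. Lv. Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.} 50, 2022.
\bibitem{donoho} D. L. Donoho. Wedgelets: nearly minimax estimation of edges. \emph{Ann. Statist.} 27, 1999.
\bibitem{gjps} P. R. Gerber, T. Jiang, Y. Polyanskiy and R. Sun. Density estimation using the perceptron. arXiv:2312.17701.
\bibitem{msx} T. Mao, J. W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
\bibitem{mw} R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.
\bibitem{xct} Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
\bibitem{zlx} H. Zhan, Y. Liu and Y. Xia. Consistency of oblique decision tree and its boosting and random forest. arXiv:2211.12653.
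\end{thebibliography}

\end{document}
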